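\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\elin}{\mathrm{err}_{\mathrm{lin}}}
\newcommand{\egen}{\mathrm{err}_{\mathrm{gen}}}
\newcommand{\UG}{\mathcal U_{\mathrm G}}
\newcommand{\UH}{\mathcal U_{\mathrm H}}

\begin{document}
\title{The Optimal Number of Gaussians for Strong Approximation of
Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrator for underdamped Langevin dynamics consumes gradient evaluations
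and Gaussian vectors. Lyu, Wang and Yang recently obtained strong orders $3/2$
and $2$ with one gradient and two Gaussians per iteration. We determine how far
the second count can be lowered. For strongly convex potentials on $\R^d$ with
Lipschitz gradient, the minimax root mean-square error at a fixed time, given $N$
gradients and $M$ nonadaptively chosen Gaussians, is of order
$d^{1/2}(N^{-3/2}+M^{-2})$. Thus order $3/2$ in the stepsize $h$ takes
$\Theta(h^{1/4})$ Gaussians per iteration, and a new blocked integrator attains
this count. When $d\ge C(N+M)$, the lower bound also holds for $Md$ adaptively
chosen linear functionals or arbitrary bits of the Brownian path. With a
Lipschitz Hessian, nonadaptive Gaussians and $N\ge M^{3/2}$, the minimax error is
$\min\{d^{1/2}M^{-2},dM^{-3}\}$ up to a factor of order $\log^2(2d)$. In fixed
dimension, order $2$ takes $\Theta(h^{1/3})$ such Gaussians per iteration. If
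position and velocity must instead be accurate at every grid point, then order
$3/2$ is possible with any fixed average above one Gaussian per iteration but not
with one, and order $2$ needs asymptotically two in fixed dimension. All lower
bounds concern pathwise error.
\end{abstract}

\section{Introduction}

A standard way to sample a density proportional to $e^{-U}$ on $\R^d$ is to
simulate the underdamped Langevin dynamics (ULD)
\begin{equation}\label{ULD}
\mathrm dX_t=V_t\dd t,\qquad
\mathrm dV_t=-\gamma V_t\dd t-\alpha\nabla U(X_t)\dd t+\sigma\dd W_t,
\qquad \sigma:=\sqrt{2\gamma\alpha}.
\end{equation}
Here $\gamma,\alpha>0$ and $W$ is a Brownian motion in $\R^d$. The process
$Z=(X,V)$ preserves the law $\pi\propto\exp(-U(x)-|v|^2/2\alpha)$. Its
discretizations are called underdamped Langevin Monte Carlo (ULMC) methods. They
spend two resources: evaluations of $\nabla U$, and $d$-dimensional Wiener
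integrals of $W$, which we call Gaussians.

For a Lipschitz gradient, the randomized midpoint method (RMM) \cite{SL} has
strong error $\mathcal O(d^{1/2}h^{3/2})$ with two gradients and three Gaussians
per step of size $h$. The ALUM scheme \cite{HHH} saves one gradient. For a
Lipschitz Hessian, the UBU splitting \cite{SZ} has error $\mathcal O(dh^2)$. Lyu,
Wang and Yang \cite{LWY} removed the noise from the predictors of ALUM and UBU.
Their schemes LC-REI and LC-UBU keep the two rates with one gradient and two
Gaussians per iteration. They then derived long-time Wasserstein bounds from the
strong error at a fixed time.

The first resource is well understood. Cao, Lu and Wang \cite{CLW} proved that
$N$ queries cannot give a strong error of smaller order than $d^{1/2}N^{-3/2}$.
Each of their queries returns a gradient together with two Gaussians, so their
theorem does not say how many Gaussians are needed. If only $M$ point values of
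$W$ are available, the error is at least of order $M^{-1}$; see \cite{CC} and
\cite[Remark 1.1]{CLW}. This might suggest that two Gaussians per iteration
cannot be improved, and it leads to three questions.

\medskip
{\bf (Q1).} {\it Can orders $3/2$ and $2$ be kept with fewer Gaussians?}

\medskip
{\bf (Q2).} {\it How many Gaussians must an arbitrary method use?}

\medskip
{\bf (Q3).} {\it Is there an error criterion for which two per iteration is
optimal?}
\medskip

Our contributions are the following.
\begin{itemize}
\item \textbf{Blocked integrators.} We drive LC-REI and LC-UBU by two and three
Gaussians, respectively, per \emph{block} of length $H=qh$. At block ends in a
fixed time interval, the errors are $\mathcal O(d^{1/2}(h^{3/2}+H^2))$ for a
Lipschitz gradient and $\mathcal O(d(h^2+H^3))$ if the Hessian is Lipschitz as
well. No convexity is needed (Theorem \ref{thm:upper}).

\item \textbf{A matching lower bound.} For strongly convex potentials with
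Lipschitz gradient, $N$ gradients and $M$ nonadaptive Gaussians give the minimax
error $\Theta(d^{1/2}(N^{-3/2}+M^{-2}))$ at a fixed time. The rate of \cite{CLW}
therefore takes $\Theta(N^{3/4})$ Gaussians. If $d\ge C(N+M)$, adaptive
functionals and arbitrary bits of $W$ do no better (Theorem \ref{thm:GL}). This
range includes the usual scaling $M\le N\asymp d^{1/3}$ for large $d$.

\item \textbf{Lipschitz Hessians.} Here $M$ nonadaptive Gaussians and enough
gradients give the minimax error $\min\{d^{1/2}M^{-2},dM^{-3}\}$, up to a factor
of order $\log^2(2d)$ (Theorem \ref{thm:HL}). Up to that factor, the extra
smoothness saves no Gaussians until $M$ exceeds $d^{1/2}$.

\item \textbf{Accuracy on the whole grid.} Suppose that $Z$ must be approximated
at every grid point from linear functionals of $W$. Then $1+1/q$ Gaussians per
iteration give order $3/2$ for each fixed $q$, while one per iteration gives at
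most order $1$. In fixed dimension, the two Gaussians of LC-UBU are
asymptotically necessary for order $2$ (Theorems \ref{thm:upper} and
\ref{thm:grid}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Cost per iteration for a given strong error at a fixed time.}
\begin{tabular}{llccc}
\toprule
Algorithm & Lipschitz & Gradients & Gaussians & Error\\
\midrule
RMM \cite{SL} & $\nabla U$ & 2 & 3 & $\mathcal O(d^{1/2}h^{3/2})$\\
ALUM \cite{HHH} & $\nabla U$ & 1 & 3 & $\mathcal O(d^{1/2}h^{3/2})$\\
LC-REI \cite{LWY} & $\nabla U$ & 1 & 2 & $\mathcal O(d^{1/2}h^{3/2})$\\
\textbf{B-REI (new)} & $\nabla U$ & 1 & $\le2h^{1/4}$ & $\mathcal O(d^{1/2}h^{3/2})$\\
\midrule
LC-UBU \cite{LWY} & $\nabla U,\nabla^2U$ & 1 & 2 & $\mathcal O(dh^2)$\\
\textbf{B-UBU (new)} & $\nabla U,\nabla^2U$ & 1 & $\le3h^{1/3}$ & $\mathcal O(dh^2)$\\
\bottomrule
\end{tabular}
\end{table}

The obstruction at a fixed time is nonlinear. For $U(x)=|x|^2/2$, two Gaussians
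determine $Z_T$ exactly. In general, the unobserved noise enters $X_T$ weighted
by the Hessian along the path. We construct potentials for which these weights
cannot be anticipated.

Several ingredients come from earlier work. Replacing $W$ by a path that matches
a few of its integrals is the idea of the shifted ODE method \cite{FLO}, which
uses a fixed number of Gaussians per gradient. Our upper bound uses a martingale
decomposition in the manner of Gordin \cite{Go} and of stochastic sewing
\cite{Le}. Oscillating drifts give lower bounds for scalar SDEs observed through
point values of $W$ in \cite{EMY}, and cosine perturbations of a Gaussian target
appear in \cite{Ch}. Hiding a function behind a rotation goes back to \cite{NY}.

Pathwise lower bounds do not limit sampling in law. Chen, Chewi, Lu and Zhang
\cite{CCLZ} make this point for gradients, and Hamiltonian Monte Carlo \cite{BM}
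draws only one Gaussian per trajectory. Our lower bounds apply to methods that
must follow a given Brownian path, as in the finite-time estimates of \cite{LWY}.

Section \ref{sec:alg} describes the integrators and the competing methods.
Section \ref{sec:frame} gives a general criterion for lower bounds. The main
results are stated in Section \ref{sec:main} and proved in Sections
\ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:end} concludes.

\section{ULMC algorithms and their Gaussian cost}\label{sec:alg}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\|\cdot\|_F$ for the Frobenius norm. The $L^2$ and $L^4$ norms of random vectors
are $\|\cdot\|_2$ and $\|\cdot\|_4$. The positive part of a symmetric matrix $B$
is $B_+$. Fix $T>0$. Constants $c,C>0$ depend only on $\gamma,\alpha,T$ and the
constants in the assumptions, never on $d,h,q,N,M$.

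\begin{assumption}[\textbf{Gradient Lipschitz}]\label{as:G}
$\nabla U$ is $L$-Lipschitz and $|\nabla U(0)|\le L_0\sqrt d$.
\end{assumption}

\begin{assumption}[\textbf{Hessian Lipschitz}]\label{as:H}
$\|\nabla^2U(x)-\nabla^2U(y)\|\le L_H|x-y|$ for all $x,y$.
\end{assumption}

Put $f:=\alpha\nabla U$ and $p(r):=(1-e^{-\gamma r})/\gamma$. Define the linear
maps
\[
K(r)y:=(p(r)y,\,p'(r)y),\qquad F(r)(x,v):=(x+p(r)v,\,p'(r)v).
\]
Then $F(r)K(s)=K(r+s)$, and the solution of \eqref{ULD} with $Z_0=z$ satisfies
\begin{equation}\label{voc}
Z_t=F(t)z-\int_0^tK(t-s)f(X_s)\dd s+\sigma\int_0^tK(t-s)\dd W_s .
\end{equation}

\subsection{Existing low-cost integrators}

Let $t_k=kh$, and let $\tau_k\in[0,1]$ be i.i.d.\ and independent of $W$. For a
driving path $\widehat W$, set $\widehat Z_0=z$ and
\begin{equation}\label{scheme}
\begin{aligned}
\widehat X_{k+\tau_k}&=\widehat X_k+p(\tau_kh)\widehat V_k,\\
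\widehat Z_{k+1}&=F(h)\widehat Z_k-hK(h-\tau_kh)f(\widehat X_{k+\tau_k})
+\sigma\int_{t_k}^{t_{k+1}}K(t_{k+1}-s)\dd\widehat W_s .
\end{aligned}
\end{equation}
With $\widehat W=W$, this is LC-REI if $\tau_k$ is uniform and LC-UBU if
$\tau_k\equiv\frac12$ \cite{LWY}.

\subsection{New blocked integrators}

Let $q\in\mathbb N$, $H=qh\le1$ and $T_j=jH$. Let $S\subset L^2(0,H)$ be a
finite-dimensional space with orthonormal basis $(\psi_i)$. On the block
$[T_j,T_{j+1})$ define
\[
\xi_{j,i}:=\int_{T_j}^{T_{j+1}}\psi_i(s-T_j)\dd W_s,\qquad
\mathrm d\widehat W_s:=\sum_i\xi_{j,i}\,\psi_i(s-T_j)\dd s .
\]
The $\xi_{j,i}$ are independent standard Gaussians, $\dim S$ of them per block.
The noise term in \eqref{scheme} is a linear combination of these, with
coefficients that depend only on $k$ modulo $q$. We use three choices:
\begin{center}
\begin{tabular}{lll}
B-REI: & $\tau_k$ uniform, & $S=\operatorname{span}\{1,e^{\gamma s}\}$;\\[2pt]
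B-UBU: & $\tau_k\equiv\frac12$, & $S=\operatorname{span}\{1,s,e^{\gamma s}\}$;\\[2pt]
B-REI$^+$: & $\tau_k$ uniform, &
$S=\operatorname{span}\{1,\ e^{\gamma s}\mathbf 1_{[ih,(i+1)h)}(s):0\le i<q\}$.
\end{tabular}
\end{center}
For $q=1$ they reduce to LC-REI and LC-UBU.

\subsection{Admissible methods}

For the lower bounds we take $Z_0=0$ and fix $0<m<L$ and $L_0,L_H>0$. Let $\UG$
be the class of $m$-strongly convex $C^2$ potentials satisfying Assumption
\ref{as:G}. Let $\UH$ be the subclass that also satisfies Assumption \ref{as:H}.

An \emph{$(N,M)$-method} has a random seed independent of $W$. It evaluates
$\nabla U$ at no more than $N$ points, each chosen from the seed and all earlier
answers. It also asks at most $Md$ scalar questions about $W$, so that one
Gaussian counts as $d$ questions. It then outputs $\widehat X$. All rules are
measurable.
\begin{itemize}
\item In a \emph{linear} method, the questions are continuous linear functionals
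on $C([0,T];\R^d)$ determined by the seed alone. This is what we mean by
nonadaptive Gaussians. The output may depend nonlinearly on the answers. All
schemes named above are of this type.
\item In a \emph{general} method, each question is a continuous linear functional
or a bit $\mathbf 1\{W\in B\}$ for a Borel set $B$. It may be chosen using all
earlier answers, including gradient values.
\end{itemize}
We write $\elin(N,M;\mathcal U)\ge\egen(N,M;\mathcal U)$ for the infima of
$\sup_{U\in\mathcal U}\|X_T-\widehat X\|_2$ over the two families.

\section{A general framework for lower bounds}\label{sec:frame}

Let $\lambda=(m+L)/2$ and $U_0(x)=\lambda|x|^2/2$. Let $u$ solve
$u''+\gamma u'+\alpha\lambda u=0$ with $u(0)=0$ and $u'(0)=1$. For $U=U_0+G$,
\begin{equation}\label{pert}
X_t=Y_t-\alpha\int_0^tu(t-s)\nabla G(X_s)\dd s,\qquad
Y_t:=\sigma\int_0^tu(t-s)\dd W_s .
\end{equation}
Fix $t_*\in(0,T/2]$ such that $u(r)\ge r/2$ on $[0,t_*]$, and put
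$J=[T-t_*,T-t_*/2]$.

Let $g$ be a random $C^2$ function on $\R^d$, independent of $W$, and let
$\omega,\Lambda\ge1$. We ask that its Hessian be regular but decorrelate along
$Y$ within time $1/\omega$.

\begin{con}[\textbf{Regularity}]\label{con:reg}
On an event $\Omega_0$ that depends only on $g$ and has probability at least
$0.99$, for all $x,y\in\R^d$,
\[
|\nabla g(x)|\le\Lambda\sqrt d/\omega,\qquad\|\nabla^2g(x)\|\le\Lambda,\qquad
\|\nabla^2g(x)-\nabla^2g(y)\|_F\le\Lambda\omega|x-y| .
\]
\end{con}

\begin{con}[\textbf{Decorrelation}]\label{con:dec}
There is $c_0>0$ such that
$\kappa(s,t):=d^{-1}\tr\big(\nabla^2g(Y_s)\nabla^2g(Y_t)\big)$ satisfies, for all
$s,t\in J$,
\[
\E\kappa(t,t)\ge\tfrac12,\qquad|\E\kappa(s,t)|\le e^{-c_0\omega^2(t-s)^2},\qquad
\E\kappa(s,t)^2\le e^{-c_0\omega^2(t-s)^2}+7/d .
\]
\end{con}

\begin{thm}\label{thm:frame}
There are $\theta\in(0,1]$, $c>0$ and $C_1\ge1$, depending only on
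$\gamma,\alpha,\lambda,T,c_0$, with the following property. Let Conditions
\ref{con:reg} and \ref{con:dec} hold with $\omega\ge C_1M$, and let
$0<\delta\le\theta\Lambda^{-2}$. Suppose that $\mathcal U$ contains $U_0$, and
contains $U_0+\delta g(O\,\cdot)$ for all orthogonal $O$ and all outcomes in
$\Omega_0$. Then, for every $N$,
\[
\elin(N,M;\mathcal U)\ge c\,\delta\sqrt d\,(\Lambda\omega)^{-2}.
\]
The same bound holds for $\egen$ if $d\ge C_1\Lambda^2(N+\Lambda\omega)$.
\end{thm}

The proof has three steps.
\begin{itemize}
\item We isolate Gaussians $\eta_1,\dots,\eta_n$ on which $X_T$ depends almost
linearly (Lemma \ref{lem:lin}).
\item We show that their weights are spread over many directions (Lemma
\ref{lem:gram}).
\item We bound what a method can learn about them (Lemma \ref{lem:post}).
\end{itemize}

We average over a random potential. Let $\bar g=g\mathbf 1_{\Omega_0}$. Let $O$
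be a Haar orthogonal matrix independent of $(g,W)$, and set
$G(x)=\delta\bar g(Ox)$. Then $U_0+G\in\mathcal U$, so it suffices to bound the
error with expectations taken over $g$ and $O$ as well.

Divide $J$ into $n=\lceil\Lambda\omega/\theta\rceil$ cells $[r_k,r_k+\Delta]$.
Let $\rho(x)=x^2(1-x)^2\mathbf 1_{[0,1]}(x)$ and
$\rho_k(t)=\rho((t-r_k)/\Delta)$. The functions
$\rho_k''+\gamma\rho_k'+\alpha\lambda\rho_k$ live on different cells and have a
common $L^2$ norm $\varkappa\in(0,C\Delta^{-3/2}]$. Dividing by $\varkappa$ gives
orthonormal functions $e_k$. Put
\[
\eta_k=\int_0^Te_k\dd W,\qquad W^c_t=W_t-\sum_k\eta_k\int_0^te_k\dd s,\qquad
b_k=\sigma\rho_k/\varkappa .
\]
Then $\eta=(\eta_k)$ is a standard Gaussian in $\R^{nd}$, independent of $W^c$.
Uniqueness for linear ODEs gives $\sigma\int_0^tu(t-s)e_k(s)\dd s=b_k(t)$. Hence
$Y-\sum_kb_k\eta_k$ is a function of $W^c$, and so is every $Y_{r_k}$. Finally,
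set
\begin{equation}\label{beta}
\beta:=\int_0^Tb_k\dd t\ge c\Delta^{5/2},\qquad
a_k:=\int_0^Tu(T-t)b_k(t)\dd t\in[c\beta,C\beta],\qquad
\varsigma:=\sqrt n\,\beta\delta,
\end{equation}
and
\[
\Psi_k:=-\alpha a_k\delta\,\nabla^2\bar g(OY_{r_k}),\qquad
\Phi_k:=O^\top\Psi_kO,\qquad
\Gamma_{kl}:=d^{-1}\tr(\Psi_k\Psi_l).
\]
The constants in \eqref{beta} and in the next two lemmas do not depend on
$\theta$.

\begin{lem}[\textbf{Linearization}]\label{lem:lin}
Let $\bar X=\E[X_T\mid g,O,W^c]$. Then
\[
\Big\|X_T-\bar X-\sum_k\Phi_k\eta_k\Big\|_2\le C\theta\sqrt d\,\varsigma .
\]
\end{lem}

\begin{proof}
By \eqref{pert}, the Jacobian of $X_t$ with respect to $\eta_k$ is
$b_k(t)I+\Xi_k(t)$, where
\[
\Xi_k(t)=-\alpha\int_0^tu(t-s)\nabla^2G(X_s)\big(b_k(s)I+\Xi_k(s)\big)\dd s .
\]
Since $\|\nabla^2G\|\le\delta\Lambda\le1$, Gronwall's inequality gives
$\|\Xi_k(t)\|\le C\delta\Lambda\beta$. As
$\Phi_k=-\alpha a_k\nabla^2G(Y_{r_k})$, Condition \ref{con:reg} yields
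\[
\|\Xi_k(T)-\Phi_k\|_F\le C\delta\Lambda\omega\int_0^Tb_k(s)|X_s-Y_{r_k}|\dd s
+C\sqrt d\,\delta^2\Lambda^2\beta .
\]
On the $k$-th cell, $|X_s-Y_s|\le C\delta\Lambda\sqrt d/\omega$ and
$\|Y_s-Y_{r_k}\|_2\le C\sqrt d\,\Delta$. So the right side has $L^2$ norm at most
$C\sqrt d\,\beta\delta(\delta\Lambda^2+\Lambda\omega\Delta)\le
C\theta\sqrt d\,\beta\delta$. Since $b_k(T)=0$, the claim follows from the
Gaussian Poincar\'e inequality in $\eta$, conditionally on $(g,O,W^c)$.
\end{proof}

\begin{lem}[\textbf{Spread of the weights}]\label{lem:gram}
We have $\sum_k\|\Psi_k\|^2\le C\Lambda^2\varsigma^2$ and
\[
\E\tr\Gamma\ge c_1\varsigma^2,\qquad\|\E\Gamma\|_F^2\le C\varsigma^4/\omega,\qquad
\E\|\Gamma\|_F^2\le C\varsigma^4(1/\omega+1/d)
\]
for a constant $c_1>0$.
\end{lem}

\begin{proof}
The first bound follows from Condition \ref{con:reg}. The pair $(g,OW)$ is
independent of $O$ and has the law of $(g,W)$. So $\Gamma$ has the law of
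$\Gamma^\circ\mathbf 1_{\Omega_0}$, where
$\Gamma^\circ_{kl}=\alpha^2\delta^2a_ka_l\kappa(r_k,r_l)$. By Cauchy--Schwarz,
\[
\E[\kappa(t,t)\mathbf 1_{\Omega_0}]\ge\tfrac12-\tfrac{\sqrt8}{10}\ge\tfrac15,
\]
which gives the trace bound. Since $\Gamma^\circ$ is a Gram matrix,
$0\preceq\E\Gamma\preceq\E\Gamma^\circ$, and so
$\|\E\Gamma\|_F\le\|\E\Gamma^\circ\|_F$. The last two bounds now follow from
Condition \ref{con:dec} and
\[
\sum_{k,l}e^{-c_0\omega^2\Delta^2(k-l)^2}\le n\Big(1+\frac C{\omega\Delta}\Big)
\le\frac{Cn^2}\omega .\qedhere
\]
\end{proof}

\begin{lem}[\textbf{Posterior laws}]\label{lem:post}
Let $O$ be a Haar orthogonal matrix and $\eta$ an independent standard Gaussian
vector. A deterministic adaptive procedure asks at most $\ell$ questions of the
form $Ox$ or $O^\top y$. It also asks at most $\mu$ questions about $\eta$, each
a linear functional or a bit. Given its transcript $\mathcal T$:
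\begin{enumerate}
\item[(a)] $O$ and $\eta$ are independent.
\item[(b)] $O$ is known on a subspace $E$ with $\dim E\le\ell$, and it is uniform
among the orthogonal matrices with that restriction.
\item[(c)] $\Sigma:=\operatorname{Cov}(\eta\mid\mathcal T)$ satisfies
$\E\|(I-\Sigma)_+\|_F^2\le4\mu$. If no bits are asked, $I-\Sigma$ is an
orthogonal projection of rank at most $\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Each question is determined by the current transcript and concerns only one of
$O$ and $\eta$. By induction, the conditional law remains a product, and each
answer conditions only the corresponding factor. This proves (a).

Let $E$ be spanned by the vectors $x$ asked and the answers $O^\top y$.
Conditioning a Haar matrix on the image or preimage of one vector leaves a Haar
matrix between the orthogonal complements. So (b) also follows by induction.
Without bits, the law of $\eta$ is conditioned on at most $\mu$ linear
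functionals, which gives the last assertion of (c).

For the first assertion of (c), we may fix $O$, by (a). Add trivial bits so that
exactly $\mu$ are asked, and let $\mathbf b(\eta)$ be their answers. For
$\mathbf b\in\{0,1\}^\mu$, run the procedure with the bit answers replaced by
$\mathbf b$. This run has a transcript $\mathcal T_{\mathbf b}$ of linear answers
only. Given $\mathcal T_{\mathbf b}$, the vector $\eta$ has a standard Gaussian
law $\nu_{\mathbf b}$ on an affine subspace of codimension at most $\mu$. Put
$P_{\mathbf b}=\mathbb P(\mathbf b(\eta)=\mathbf b\mid\mathcal T_{\mathbf b})$.

On the event $\{\mathbf b(\eta)=\mathbf b\}$, the law of $\eta$ given
$\mathcal T$ is $\nu_{\mathbf b}$ conditioned on that event. Its relative entropy
with respect to $\nu_{\mathbf b}$ is $\log(1/P_{\mathbf b})$. Let $s_i$ be the
eigenvalues of its covariance along the subspace. Gaussians maximize entropy for
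a given covariance, so
\[
\log(1/P_{\mathbf b})\ge\tfrac12\sum_i(s_i-1-\log s_i)\ge\tfrac14\sum_i(1-s_i)_+^2 .
\]
Thus $\|(I-\Sigma)_+\|_F^2\le\mu+4\log(1/P_{\mathbf b(\eta)})$. Summing over
$\mathbf b$ gives $\E[1/P_{\mathbf b(\eta)}]\le2^\mu$. By Jensen's inequality,
$\E\|(I-\Sigma)_+\|_F^2\le(1+4\log2)\mu\le4\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frame}]
We may fix the seed. Write $\Phi=[\Phi_1\cdots\Phi_n]$. Let $\Sigma$ be the
covariance of $\eta$ given $g,O,W^c$ and all answers received by the method.
These data determine $\widehat X$, $\bar X$ and $\Phi$. So Lemma \ref{lem:lin}
gives
\begin{equation}\label{reduce}
\|X_T-\widehat X\|_2\ge\big(\E\tr(\Phi^\top\Phi\,\Sigma)\big)^{1/2}
-C\theta\sqrt d\,\varsigma .
\end{equation}
For any $B\succeq0$ we have
\begin{equation}\label{trace}
\tr(B\Sigma)\ge\tr B-\|B\|_F\|(I-\Sigma)_+\|_F .
\end{equation}

\emph{Linear methods.} Given $W^c$, the noise answers amount to at most $Md$
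fixed linear functionals of $\eta$. The gradient values add nothing once $g$ and
$O$ are known. So $I-\Sigma$ is a deterministic projection of rank at most $Md$.
The family $(\Psi_k)$ is a function of $(g,OW)$, hence independent of $O$, and
therefore $\E[\Phi^\top\Phi]=(\E\Gamma)\otimes I_d$. By \eqref{trace} and Lemma
\ref{lem:gram},
\begin{equation}\label{caselin}
\E\tr(\Phi^\top\Phi\,\Sigma)\ge d\varsigma^2\big(c_1-C\sqrt{M/\omega}\big).
\end{equation}

\emph{General methods.} Condition on $g$ and $W^c$. Questions about $W$ become
questions of the same kind about $\eta$. A gradient
$\lambda x+\delta O^\top\nabla\bar g(Ox)$ can be computed from two questions
about $O$. We also ask for the $n$ vectors $OY_{r_k}$. Lemma \ref{lem:post} then
applies with $\ell=2N+n$ and $\mu=Md$.

Include $g$ and $W^c$ in the transcript $\mathcal T$. Then each $\Psi_k$ is
$\mathcal T$-measurable, and $\Sigma=\operatorname{Cov}(\eta\mid\mathcal T)$ by
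(a). Our choice of $C_1$ will ensure $\ell<d$. Let $P$ and $P'=OPO^\top$ be the
projections onto $E^\perp$ and $(OE)^\perp$. Both are $\mathcal T$-measurable.

Let $Q$ be uniform among the orthogonal matrices that fix $E$ pointwise. By (b),
$OQ$ and $O$ have the same conditional law. For any matrix $B$, the average of
$Q^\top BQ$ is
\[
(I-P)B(I-P)+\frac{\tr(PB)}{\tr P}\,P .
\]
Apply this to each block $O^\top\Psi_k\Psi_lO$ of $\Phi^\top\Phi$. The first
terms form a positive semidefinite matrix, and $\tr P\le d$. Hence
\[
\E[\Phi^\top\Phi\mid\mathcal T]\succeq\Gamma'\otimes P,\qquad
\Gamma'_{kl}:=d^{-1}\tr(P'\Psi_k\Psi_l).
\]
Here $\Gamma'$ and $\Gamma-\Gamma'$ are the Gram matrices of $\Psi_kP'/\sqrt d$
and of $\Psi_k(I-P')/\sqrt d$. Consequently
\[
\|\Gamma'\otimes P\|_F\le\sqrt d\,\|\Gamma\|_F,\qquad
\tr(\Gamma'\otimes P)\ge(d-\ell)\tr\Gamma'\ge d\tr\Gamma-2\ell\sum_k\|\Psi_k\|^2 .
\]
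Now \eqref{trace}, Cauchy--Schwarz and Lemmas \ref{lem:gram} and
\ref{lem:post}(c) give
\begin{equation}\label{casegen}
\E\tr(\Phi^\top\Phi\,\Sigma)\ge
d\varsigma^2\Big(c_1-C\Lambda^2\ell/d-C\sqrt{M/\omega+M/d}\Big).
\end{equation}

\emph{Choice of constants.} First fix $\theta$ so that the factor $C\theta$ in
\eqref{reduce} is at most $\sqrt{c_1}/4$. We have $M/\omega\le1/C_1$. In the
general case we also have $d\ge\omega$ and $\Lambda^2\ell/d\le2/(\theta C_1)$.
For large $C_1$, the brackets in \eqref{caselin} and \eqref{casegen} are
therefore at least $c_1/4$. Then
$\|X_T-\widehat X\|_2\ge\sqrt{c_1d}\,\varsigma/4$. By \eqref{beta},
$\varsigma\ge c\delta\Delta^2\ge c\delta(\Lambda\omega)^{-2}$.
\end{proof}

\section{Main results: sufficient and necessary numbers of Gaussians}\label{sec:main}

\subsection{Error bounds for the blocked integrators}

\begin{thm}[\textbf{Finite-time error estimates}]\label{thm:upper}
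Let Assumption \ref{as:G} hold, let $Z_0=z$, and put $D=d+|z|^2$.
\begin{enumerate}
\item B-REI satisfies $\|Z_{T_j}-\widehat Z_{jq}\|_2\le C\sqrt D\,(h^{3/2}+H^2)$
for all $T_j\le T$.
\item If Assumption \ref{as:H} also holds, B-UBU satisfies
$\|Z_{T_j}-\widehat Z_{jq}\|_2\le CD\,(h^2+H^3)$ for all $T_j\le T$.
\item B-REI$^+$ satisfies $\|Z_{t_n}-\widehat Z_n\|_2\le C\sqrt D\,(qh)^{3/2}$
for all $t_n\le T$.
\end{enumerate}
\end{thm}

The new entries of Table 1 come from $q=\lceil h^{-1/4}\rceil$ and
$q=\lceil h^{-1/3}\rceil$. The recursion behind \cite[Theorem 3.1]{LWY} carries
the saving over to long times.

\begin{cor}[\textbf{Uniform-in-time error}]\label{cor:long}
Let Assumption \ref{as:G} hold, let $r\in\{1,2\}$, and suppose that
$\int|z|^2\dd\pi\le C_\pi d$. Suppose that the semigroup of \eqref{ULD} satisfies
$\mathcal W_r(\nu P_t,\pi)\le C_Ee^{-\lambda_Et}\mathcal W_r(\nu,\pi)$ for some
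$\lambda_E>0$ and all $\nu$ and $t$. If $\varepsilon:=h^{3/2}+H^2\le c$, then
B-REI started from $\nu$ satisfies
\[
\mathcal W_r\big(\mathrm{Law}(\widehat Z_{jq}),\pi\big)\le
C\sqrt d\,\varepsilon+Ce^{-cjH}\mathcal W_r(\nu,\pi),\qquad j\ge0 .
\]
\end{cor}

\begin{proof}
Let $\mathsf Q$ be the transition kernel of one block. Choose $t_E>0$ with
$C_Ee^{-\lambda_Et_E}\le\frac14$, and let $j_0=\lceil t_E/H\rceil$. For
$j\le j_0$, Theorem \ref{thm:upper} with $T=t_E+1$ and the moment bound on $\pi$
give
\[
\mathcal W_r(\nu\mathsf Q^j,\nu P_{jH})\le
C\varepsilon\big(\sqrt d+\mathcal W_r(\nu,\pi)\big).
\]
Hence $\mathcal W_r(\nu\mathsf Q^j,\pi)\le(C_Ee^{-\lambda_EjH}+C\varepsilon)
\mathcal W_r(\nu,\pi)+C\varepsilon\sqrt d$. For $j=j_0$ and small $\varepsilon$,
the bracket is at most $\frac12$. Iterating proves the claim.
\end{proof}

The hypotheses with $r=1$ do not require convexity. They hold with dimension-free
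constants if $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge a|x-y|^2$ whenever
$|x-y|\ge R$, and $\gamma>\sqrt2(L+a)\sqrt{\alpha/a}$; see \cite[Theorem 5]{Sch}
and \cite[Proposition 5.1]{LWY}. Started at the origin, B-REI then reaches
accuracy $\epsilon$ with $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$
gradients, as in \cite{LWY}, but with only
$\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ Gaussians.

\subsection{Minimax errors at a fixed time}

\begin{thm}[\textbf{Lipschitz gradient}]\label{thm:GL}
For all $d,N,M\ge1$,
\[
c\sqrt d\,(N^{-3/2}+M^{-2})\le\elin(N,M;\UG)\le C\sqrt d\,(N^{-3/2}+M^{-2}).
\]
There is a constant $C_0$ such that both bounds also hold for $\egen$ when
$d\ge C_0(N+M)$.
\end{thm}

\begin{thm}[\textbf{Lipschitz Hessian}]\label{thm:HL}
For all $d,N,M\ge1$,
\[
\frac{c\min\{\sqrt d\,M^{-2},\,dM^{-3}\}}{\log^2(2d)}\le\elin(N,M;\UH)
\le Cd\,(N^{-2}+M^{-3}).
\]
If $N\ge M^{3/2}$, then $\elin(N,M;\UH)\le C\min\{\sqrt d\,M^{-2},dM^{-3}\}$.
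There is a constant $C_0$ such that these bounds also hold for $\egen$ when
$d\ge C_0(N+M)\log^2(2d)$.
\end{thm}

For linear methods, the error $\mathcal O(\sqrt d\,N^{-3/2})$ on $\UG$ therefore
takes $M\asymp N^{3/4}$. In fixed dimension, the error $\mathcal O(N^{-2})$ on
$\UH$ takes $M\asymp N^{2/3}$. For general methods some limit on $N$ is
unavoidable, since a method that has learned $U$ can ask for the binary digits of
$X_T$.

\subsection{Errors on the whole grid}

Propositions 4.3 and 4.5 of \cite{LWY} control position and velocity at every
grid point. This stronger criterion leaves much less room.

\begin{thm}[\textbf{Whole-grid lower bounds}]\label{thm:grid}
Let $U=U_0$ and $h=T/N$ with $N\ge C$. Suppose that
$\widehat Z_0,\dots,\widehat Z_N$ are computed from a seed and at most $Md$
adaptively chosen continuous linear functionals of $W$. Put
$\varepsilon=\max_n\|Z_{t_n}-\widehat Z_n\|_2$. Then
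\[
\varepsilon\ge c\sqrt d\,h\quad\text{if }M\le N,\qquad\qquad
\varepsilon\ge c\sqrt{d\,(2-M/N)}\;h^{3/2}\quad\text{if }M\le2N .
\]
\end{thm}

So the $1+1/q$ Gaussians per iteration of B-REI$^+$ cannot be lowered to one.
Moreover, a whole-grid bound $\mathcal O(dh^2)$ forces $M\ge2N-\mathcal O(d)$.

\section{Proof of Theorem \ref{thm:upper}: finite-time error analysis}\label{sec:upper}

The proof proceeds as follows.
\begin{itemize}
\item We subtract the discarded noise from the exact solution and reduce the
error to two sums.
\item We bound the effect of the discarded noise on the force (Lemma \ref{lem:A}).
\item We bound the quadrature error along the remaining path (Lemma \ref{lem:B}).
\end{itemize}

Enlarging $T$ by at most one, we may assume that it is a block end. By
\eqref{voc} and Gronwall's inequality, $\|Z_t\|_4+\|f(X_t)\|_4\le C\sqrt D$ on
$[0,T]$. Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto the functions
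that lie in the shifted space $S$ on every block. Then
$\int\varphi\dd\widehat W=\int\Pi\varphi\dd W$. Hence
$\int\varphi\dd\widehat W$ and $\int\varphi\dd(W-\widehat W)$ are independent
isotropic Gaussians. Their variances per coordinate add up to $\int\varphi^2$.

Define
\[
(R_t,R_t'):=\sigma\int_0^tK(t-s)\dd(W-\widehat W)_s,\qquad
\widetilde Z_t:=Z_t-(R_t,R'_t).
\]
In all three schemes $S$ contains $1$ and $e^{\gamma s}$. So complete blocks
contribute nothing to this integral, and
\begin{equation}\label{R}
\widetilde Z_{T_j}=Z_{T_j},\qquad\|R_t\|_4\le C\sqrt d\,H^{3/2},\qquad
\|R'_t\|_4\le C\sqrt{dH}.
\end{equation}
Also $\widetilde X'=\widetilde V$ and $\|\widetilde Z_t\|_4\le C\sqrt D$.

Put $s_k=t_k+\tau_kh$ and
$X^*_k=\widetilde X_{t_k}+p(\tau_kh)\widetilde V_{t_k}$. Iterating \eqref{scheme}
and comparing with \eqref{voc} gives
\[
\widehat Z_n-\widetilde Z_{t_n}=\mathcal A_n+\mathcal B_n
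-h\sum_{k<n}K(t_n-s_k)\big(f(\widehat X_{k+\tau_k})-f(X^*_k)\big),
\]
where
\begin{align*}
\mathcal A_n&=\int_0^{t_n}K(t_n-s)\big(f(X_s)-f(X_s-R_s)\big)\dd s,\\
\mathcal B_n&=\sum_{k<n}\Big(\int_{t_k}^{t_{k+1}}K(t_n-s)f(\widetilde X_s)\dd s
-hK(t_n-s_k)f(X^*_k)\Big).
\end{align*}
Let superscripts $x,v$ denote the two components. We have
\[
|\widehat X_{n+\tau_n}-X_n^*|\le|\widehat X_n-\widetilde X_{t_n}|
+h|\widehat V_n-\widetilde V_{t_n}|.
\]
The discrete Gronwall inequality, applied to
$\|\widehat X_{n+\tau_n}-X_n^*\|_2$, therefore yields
\begin{equation}\label{stab}
\|\widehat Z_n-\widetilde Z_{t_n}\|_2\le\|\mathcal A_n\|_2
+C\max_{k\le n}\big(\|\mathcal A^x_k\|_2+h\|\mathcal A^v_k\|_2+\|\mathcal B_k\|_2\big).
\end{equation}

The Lipschitz bound alone gives $\|\mathcal A_n\|_2\le C\sqrt d\,H^{3/2}$. The
next lemma gains half an order without further smoothness. The reason is that the
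noise of earlier blocks smooths the force.

\begin{lem}[\textbf{Discarded noise}]\label{lem:A}
For all three schemes, $\|\mathcal A_n\|_2\le C\sqrt d\,H^2$. For B-UBU under
Assumption \ref{as:H}, $\|\mathcal A^x_n\|_2+h\|\mathcal A^v_n\|_2\le CDH^3$ for
all $n$, and $\|\mathcal A_n\|_2\le CDH^3$ if $t_n$ is a block end.
\end{lem}

\begin{proof}
Write $\mathcal A_n=\sum_jA_j$, where $A_j$ is the integral over
$[T_j,T_{j+1}]\cap[0,t_n]$. Let $\E_l$ be the conditional expectation given
$(W_t)_{t\le T_l}$, with $\E_l:=0$ for $l<0$. Then $\E_{j+1}A_j=A_j$, and
$\|A_j\|_2\le C\sqrt d\,H^{5/2}$ by \eqref{R}.

\emph{Conditional means.} Fix $0\le i\le j$ and put $t'=T_{j-i}$. Let $x_t$ be
the position of the noiseless dynamics started from $Z_{t'}$ at time $t'$, and
let $\zeta_t=\sigma\int_{t'}^tp(t-r)\dd W_r$. Then
\[
X_t-x_t-\zeta_t=-\int_{t'}^tp(t-r)\big(f(X_r)-f(x_r)\big)\dd r .
\]
Gronwall's inequality gives $\|X_t-x_t\|_2\le C\sqrt d\,(t-t')^{3/2}$, and then
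$\|X_t-x_t-\zeta_t\|_2\le C\sqrt d\,(t-t')^{7/2}$.

For $s\in[T_j,T_{j+1}]$ we have
$\zeta_s-R_s=\sigma\int_{t'}^sp(s-r)\dd\widehat W_r$. This vector and $R_s$ are
independent of each other and of the past before $t'$. Their variances $a$ and
$b$ per coordinate satisfy
\[
a\ge\sigma^2\int_{t'}^{T_j}p(s-r)^2\dd r\ge c(iH)^3,\qquad b\le CH^3 .
\]
Set $f_v(x)=\E f(x+\sqrt v\,\xi)$, with $\xi$ a standard Gaussian. Replacing
$X_s$ by $x_s+\zeta_s$, we obtain
\begin{equation}\label{cond}
\big\|\E_{j-i}[f(X_s)-f(X_s-R_s)]\big\|_2\le
\sup_x|f_{a+b}(x)-f_a(x)|+C\sqrt d\,\big((i+1)H\big)^{7/2}.
\end{equation}

\emph{Lipschitz gradient.} For $i\ge1$, the supremum is at most
\[
\alpha L\sqrt d\,(\sqrt{a+b}-\sqrt a)\le C\sqrt d\,H^{3/2}i^{-3/2}.
\]
Let $i_*=\lceil H^{-1/3}\rceil$. For $1\le i\le i_*$ we have $H^2i^5\le32$, so
the last term of \eqref{cond} obeys the same bound. Hence
\[
\|\E_{j-i}A_j\|_2\le C\sqrt d\,H^{5/2}(2+i)^{-3/2},\qquad-1\le i\le i_* .
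\]
Now decompose
\[
A_j=\sum_{i=0}^{i_*}(\E_{j+1-i}-\E_{j-i})A_j+\E_{j-i_*}A_j .
\]
For fixed $i$, the increments are orthogonal in $j$, and each has norm at most
$\|\E_{j+1-i}A_j\|_2$. There are at most $T/H$ blocks, so
\[
\|\mathcal A_n\|_2\le C\sqrt d\,H^{5/2}
\Big(H^{-1/2}\sum_{i\ge0}(1+i)^{-3/2}+H^{-1}i_*^{-3/2}\Big)\le C\sqrt d\,H^2 .
\]

\emph{Lipschitz Hessian.} Let $p_1(r)=\int_0^rp=(r-p(r))/\gamma$. For B-UBU, the
function $r\mapsto p_1(H-r)$ belongs to $S$. Therefore $\int R_s\dd s=0$ over
each complete block. On block $j$, the integrand of $A_j$ differs from
$K(t_n-T_j)\nabla f(X_{T_j})R_s$ by at most
\[
C\big(H+|X_s-X_{T_j}|+|R_s|\big)|R_s| .
\]
So $\|A_j\|_2\le CDH^{7/2}$ for complete blocks.

Taylor's formula gives $|f_v-f|\le Cdv$. For $i=0$ we have $a+b\le CH^3$, so
\eqref{cond} gives $\|\E_jA_j\|_2\le CdH^4$. The terms $A_j-\E_jA_j$ are
orthogonal, so the complete blocks contribute at most $CDH^3$ in total. On a
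final incomplete block $p(t_n-s)\le H$, and hence
$\|A^x_j\|_2+h\|A_j^v\|_2\le C\sqrt d\,H^{7/2}$.
\end{proof}

\begin{lem}[\textbf{Quadrature}]\label{lem:B}
For B-REI and B-REI$^+$, $\|\mathcal B_n\|_2\le C\sqrt D\,h^{3/2}$. For B-UBU
under Assumption \ref{as:H}, $\|\mathcal B_n\|_2\le CDh^2$.
\end{lem}

\begin{proof}
For $s\in[t_k,t_{k+1}]$,
\begin{equation}\label{loc}
\widetilde X_s=\widetilde X_{t_k}+p(s-t_k)\widetilde V_{t_k}+w_k(s)
-\int_{t_k}^sp(s-r)f(X_r)\dd r,
\end{equation}
where $w_k(s)=\sigma\int_{t_k}^sp(s-r)\dd\widehat W_r$ satisfies
$\|w_k(s)\|_4\le C\sqrt d\,h^{3/2}$.

Let $\tau_k$ be uniform. By \eqref{loc}, replacing $X_k^*$ by
$\widetilde X_{s_k}$ changes $\mathcal B_n$ by at most $C\sqrt D\,h^{3/2}$ in
$L^2$. Given $W$, the new summands are independent and centered. The map
$s\mapsto K(t_n-s)f(\widetilde X_s)$ is $C\sqrt D$-Lipschitz into $L^2$, so each
summand has norm at most $C\sqrt D\,h^2$. This proves the first bound.

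For B-UBU, expand $f$ to first order at $\widetilde X_{t_k}$, and expand
$K(t_n-s)$ and $p(s-t_k)$ to first order at $s=t_k$. The remainders are at most
$CDh^2$ in $L^2$. The midpoint rule integrates the terms affine in $s$ exactly.
So, up to $CDh^3$ in $L^2$, the $k$-th summand equals
\[
K(t_n-t_k)\nabla f(\widetilde X_{t_k})\,\bar w_k,\qquad
\bar w_k:=\int_{t_k}^{t_{k+1}}w_k(s)\dd s=\int\Pi\varphi_k\dd W,
\]
where $\varphi_k(r)=\sigma p_1(t_{k+1}-r)\mathbf 1_{[t_k,t_{k+1})}(r)$. The
$\varphi_k$ are orthogonal, with $\int\varphi_k^2\le Ch^5$. Since $\dim S=3$,
Bessel's inequality gives $\sum_k\int(\Pi\varphi_k)^2\le Ch^5$, the sum being
over one block. Over that block, therefore,
\[
\sum_k\|\bar w_k\|_4\le C\sqrt{dq}\,h^{5/2}=C\sqrt{dH}\,h^2 .
\]
Replacing $\nabla f(\widetilde X_{t_k})$ by $\nabla f(X_{T_j})$ on block $j$
costs at most $CDH^{3/2}h^2$ per block. The resulting block sums are martingale
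differences of norm at most $C\sqrt{dH}\,h^2$. Summing over the blocks proves the
second bound.
\end{proof}

Parts 1 and 2 of Theorem \ref{thm:upper} follow from \eqref{R}, \eqref{stab} and
the two lemmas. For B-REI$^+$, the function
$s\mapsto p'(t_n-s)\mathbf 1_{[0,t_n)}(s)$ lies in the range of $\Pi$. So
$R'_{t_n}=0$, and
$\|Z_{t_n}-\widetilde Z_{t_n}\|_2\le C\sqrt d\,H^{3/2}$. This gives part 3.
\hfill$\square$

\section{Proofs of Theorems \ref{thm:GL}--\ref{thm:grid}: hard potentials}\label{sec:lower}

We begin with the upper bounds. Let $j_1=\min\{N,\lfloor M/3\rfloor\}$. If
$j_1<T$, then $N$ or $M$ is bounded and the output $0$ suffices. Otherwise apply
Theorem \ref{thm:upper} with $H=T/j_1$ and $q=\lfloor N/j_1\rfloor$, so that
$h\le2T/N$ and $H\le C(N^{-1}+M^{-1})$. For $N\ge M^{3/2}$, use the better of
B-REI and B-UBU.

For the lower bounds, let $y$ be one coordinate of $Y$. For $s\le t$ in $J$, put
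$v_\pm=\operatorname{Var}(y_t\pm y_s)$. We have
\[
y_t=(u'+\gamma u)(t-s)\,y_s+u(t-s)\,y'_s+\text{an independent term}.
\]
Since $u$ and $u'$ are linearly independent, the covariance of $(y_s,y_s')$ is at
least $cI$ for $s\ge T/2$. Hence there is $c_0>0$ such that
\begin{equation}\label{vpm}
v_\pm\ge c\,u(t-s)^2\ge2c_0(t-s)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:GL}}

\emph{The term $M^{-2}$.} Take $\omega=C_1M$ and
\[
g(x)=-\omega^{-2}\sum_{i=1}^d\cos(\omega x_i).
\]
Condition \ref{con:reg} holds with $\Lambda=1$. The variable $\kappa(s,t)$ is the
average of $d$ independent copies of $\cos(\omega y_s)\cos(\omega y_t)$. Its mean
is $\frac12(e^{-\omega^2v_-/2}+e^{-\omega^2v_+/2})$, and its variance is at most
$1/d$. So Condition \ref{con:dec} follows from \eqref{vpm}. For
$\delta=\min\{\theta,(L-m)/2\}$, the potentials of Theorem \ref{thm:frame} lie in
$\UG$. That theorem gives the bound $c\sqrt d\,M^{-2}$ for both kinds of method.

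\emph{The term $N^{-3/2}$.} This part adapts the argument of \cite{CLW}. We
include it because our methods see more of $W$. In fact we let them know the
whole path.

Fix a nonzero smooth $\chi\ge0$, supported in $(0,1)$, with
$|\chi'|\le(L-m)/2$. For $n\ge2N$ and $\epsilon\in[-1,1]^n$, let $G_\epsilon$ be
a function on $\R$ with
\[
G_\epsilon'(x)=n^{-1}\sum_{i=0}^{n-1}\epsilon_i\,\chi\big(n(x-1)-i\big).
\]
Take $U(x)=U_0(x)+\sum_{j=1}^dG_{\epsilon^j}(x_j)\in\UG$, where all
$\epsilon^j_i$ are independent uniform signs. The coordinates decouple. By
\eqref{pert}, a coordinate $x^\epsilon$ of $X$ is within $C/n$ of the
corresponding $y$ in $C^1[0,T]$. Moreover,
\[
-\frac{\partial x^\epsilon_T}{\partial\epsilon_i}
=\frac\alpha n\int_0^Tw_s(T)\,\chi\big(n(x^\epsilon_s-1)-i\big)\dd s,
\]
where $w_s$ solves $w''+\gamma w'+\alpha(\lambda+G_\epsilon''(x^\epsilon_t))w=0$
with $w(s)=0$ and $w'(s)=1$. The coefficients are bounded. So there is a constant
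$t_\circ\in(0,T/2]$ such that $w_s(T)\ge(T-s)/2$ for $s\ge T-t_\circ$.

Consider the event that $y<\frac12$ on $[0,T-t_\circ]$, that
$y_{T-t_\circ/2}>3$, and that $\sup|y'|<C_2$. The law of $y$ has full support
among the $C^1$ paths with $y_0=y'_0=0$. So this event has positive probability
for a suitable $C_2$. On it, for $n\ge C$, every $x^\epsilon$ stays below $1$
until time $T-t_\circ$. It then crosses $[1,2]$ before time $T-t_\circ/2$, at
speed at most $C_2+1$. Therefore
$-\partial x^\epsilon_T/\partial\epsilon_i\ge cn^{-2}$ for all $i$ and
$\epsilon$.

Condition on $W$ and the seed. A gradient value depends on at most one sign in
each coordinate, and we reveal those signs. At the end, at least $n/2$ signs per
coordinate are hidden. They remain independent and uniform. On the above event,
each hidden sign has conditional covariance at most $-cn^{-2}$ with its
coordinate of $X_T$. By Bessel's inequality, that coordinate has conditional
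variance at least $cn^{-3}$. Summing over the coordinates, with $n\asymp N$,
gives $\E|X_T-\widehat X|^2\ge cdN^{-3}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:HL}}

The third derivative of the cosine potential has size $\omega$. To lower this to
about $\omega/\sqrt d$, we spread the frequencies over the whole cube. With
independent standard normal variables $a_w,b_w$, set
\[
g_0(x)=2^{-d/2}\sum_{w\in\{\pm1\}^d}\zeta_w(x),\qquad
\zeta_w(x)=a_w\cos\langle w,x\rangle+b_w\sin\langle w,x\rangle .
\]
Take $\omega=C_1M$ and $g(x)=\sqrt d\,\omega^{-2}g_0(\omega x/\sqrt d)$.

\emph{Regularity.} For $k=1,2,3$, let $S_k$ be the supremum of
$|\nabla^kg_0(x)[v_1,\dots,v_k]|$ over all $x$ and all unit vectors $v_i$. As a
function of one coordinate $x_j$, the quantity $\nabla^kg_0(x)[v_1,\dots,v_k]$
has the form $A\cos x_j+B\sin x_j$. Its partial derivative is therefore a
translate of itself. So it is $\sqrt d\,S_k$-Lipschitz in $x$.

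Take a $1/(4\sqrt d)$-net of the torus $(\R/2\pi\mathbb Z)^d$ with at most
$(14d)^d$ points. Take a $\frac1{12}$-net of the unit sphere with at most $25^d$
points. Restricting $x,v_1,\dots,v_k$ to these nets lowers the supremum by at
most $(\frac14+\frac3{12})S_k=S_k/2$. At each net point we have a centered
Gaussian with variance $2^{-d}\sum_w\prod_i\langle w,v_i\rangle^2\le15$, by the
H\"older and Khintchine inequalities.

A union bound now gives $\max_kS_k\le\Lambda\sqrt d$ with probability at least
$0.99$, where $\Lambda=C\sqrt{\log(2d)}\ge1$. On this event $\Omega_0$,
\begin{equation}\label{der}
|\nabla g|\le\Lambda\sqrt d/\omega,\qquad\|\nabla^2g\|\le\Lambda,\qquad
\|\nabla^2g(x)-\nabla^2g(x')\|\le\frac{\Lambda\omega}{\sqrt d}|x-x'| .
\end{equation}
Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$, Condition \ref{con:reg} holds.

\emph{Decorrelation.} With $x=\omega Y_s/\sqrt d$ and $x'=\omega Y_t/\sqrt d$,
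\[
\kappa(s,t)=2^{-d}d^{-2}\sum_{w,w'}\langle w,w'\rangle^2\zeta_w(x)\zeta_{w'}(x').
\]
Given $Y$, its mean is $\prod_j\cos(x_j-x_j')$. By Wick's formula, its
conditional variance is at most
$2\cdot4^{-d}d^{-4}\sum_{w,w'}\langle w,w'\rangle^4\le6/d^2$.

The differences $x_j-x'_j$ are independent centered Gaussians with variance
$r=\omega^2v_-/d$. So $\E\kappa(s,t)=e^{-\omega^2v_-/2}$. Since
$(1+e^{-2r})/2\le e^{-\min\{r,1\}/2}$,
\[
\E\kappa(s,t)^2\le\Big(\frac{1+e^{-2r}}2\Big)^d+\frac6{d^2}
\le e^{-\omega^2v_-/2}+e^{-d/2}+\frac6{d^2}\le e^{-\omega^2v_-/2}+\frac7d .
\]
By \eqref{vpm}, Condition \ref{con:dec} holds.

Finally, let $\delta=c\Lambda^{-2}\min\{1,\sqrt d/\omega\}$ with $c$ small. By
\eqref{der}, the potentials of Theorem \ref{thm:frame} lie in $\UH$. That theorem
gives the lower bound $c\Lambda^{-4}\sqrt d\,M^{-2}\min\{1,\sqrt d/M\}$. Its
hypothesis for general methods follows from $d\ge C_0(N+M)\log^2(2d)$.
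\hfill$\square$

\subsection{Proof of Theorem \ref{thm:grid}}

Consider the Wiener integrals of $r$ orthonormal functions in $L^2(0,T)$. Reveal
the seed and the part of $W$ that is independent of these integrals. By Lemma
\ref{lem:post}(c), any estimates of them have total mean-square error at least
$(r-M)d$.

If $\varphi''-\gamma\varphi'+\alpha\lambda\varphi=0$ on $[a,b]$, It\^o's formula
gives
\begin{equation}\label{ito}
\sigma\int_a^b\varphi\dd W=\big[\varphi V+(\gamma\varphi-\varphi')X\big]_a^b .
\end{equation}
Let $\bar t_k$ be the midpoint of $[t_k,t_{k+1}]$. On this interval, the
solutions with data $(1,0)$ and $(0,1)$ at $\bar t_k$ are $1+\mathcal O(h^2)$ and
$s-\bar t_k+\mathcal O(h^2)$. Their derivatives are $\mathcal O(h)$ and
$1+\mathcal O(h)$. Call the first one $\varphi_k$. Subtracting
$\mathcal O(h^2)\varphi_k$ from the second gives a solution
$\chi_k\perp\varphi_k$ with the same expansions. Extend both by zero, and put
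$\bar\chi=\sum_k\chi_k$. Then
\[
\int\varphi_k^2\asymp h,\qquad\int\chi_k^2\asymp h^3,\qquad\int\bar\chi^2\asymp h^2 .
\]

Substituting $\widehat Z$ for $Z$ in \eqref{ito} estimates $\int\varphi_k\dd W$
and $\int\chi_k\dd W$ with $L^2$ error at most $C\varepsilon$. The same holds for
$\int\bar\chi\dd W$. Indeed, in the sum over $k$ the terms $-X$ telescope, and
all other coefficients are $\mathcal O(h)$.

If $M\le N$, normalize the $N+1$ orthogonal functions
$\varphi_0,\dots,\varphi_{N-1},\bar\chi$. The first paragraph gives
$d\le C\varepsilon^2(N/h+1/h^2)\le C\varepsilon^2/h^2$. If $M\le2N$, use the $2N$
functions $\varphi_k,\chi_k$ instead. This gives
$(2N-M)d\le C\varepsilon^2N/h^3$. \hfill$\square$

\section{Conclusion}\label{sec:end}

At a fixed time, the strong rates of the low-cost integrators of \cite{LWY} can
be kept with $\mathcal O(h^{1/4})$ Gaussians per iteration for a Lipschitz
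gradient, and with $\mathcal O(h^{1/3})$ for a Lipschitz Hessian. Among linear
methods, the first count is optimal uniformly in the dimension, and the second is
optimal in each fixed dimension. On the whole grid, the corresponding thresholds
in fixed dimension are one and two Gaussians per iteration.

Two points remain open. We do not know whether the factor $\log^2(2d)$ in Theorem
\ref{thm:HL} is needed. Our bounds also do not determine how much adaptive linear
functionals can gain at a fixed time when $N+M$ is large compared with $d$.

\end{document}
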